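# The Price of Privacy for Leverage Weighted Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling random Fourier features by their ridge leverage scores reduces the number of features needed for accuracy $\lambda$ from about $1/\lambda$ to about $d$, the number of effective degrees of freedom. The features then depend on the training sample, and they are published with the predictor. We ask how much of the reduction survives if their selection must be differentially private. With $n$ observations and privacy parameter $\varepsilon\le1$, we show that the optimal number of features is
$$\min\Big\{d+\frac{d}{n\lambda\varepsilon},\ \frac1\lambda\Big\}$$
up to logarithmic factors. Privacy is therefore essentially free once $n\lambda\varepsilon\ge1$, however large $d$ is. A one-pass algorithm attains the bound under pure privacy, for every kernel with bounded features, both in and out of sample. The lower bound holds for shift-invariant kernels, even under approximate privacy. We derive consequences for learning with squared error and Lipschitz continuous losses.

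**Keywords:** kernel methods, random Fourier features, ridge leverage scores, differential privacy, column subset selection.

## 1 Introduction

A kernel machine is a linear combination of functions centred at the training points. This makes it expensive to store and unsafe to publish. Random Fourier features (RFF; Rahimi and Recht, 2007) address both problems by replacing those functions with sinusoids whose frequencies are drawn without looking at the data. For this reason they have been a standard tool in private kernel learning since Chaudhuri et al. (2011); see also Bassily et al. (2022).

The best feature counts, however, require looking at the data. Bach (2017), Avron et al. (2017) and Rudi and Rosasco (2017) showed the benefit of sampling by ridge leverage scores. Li et al. (2021) use the *empirical* scores for both squared error and Lipschitz losses, and select the features from a large pool. Their analysis rests on one property: about $d$ such features approximate the unit ball of the kernel space to squared error $\lambda$, where plain sampling may need $1/\lambda$. But every selected frequency is now a statistic of the sample, and a few individuals can be responsible for its presence.

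To our knowledge, the cost of making this selection private has not been studied. Lee et al. (2025) find their risk bounds for plain RFF suboptimal under privacy, and replace the sinusoids by sample paths of a Gaussian process. Fitzsimons et al. (2024) give a partial privacy analysis of determinantal sampling, with a loss that grows with the number of candidates. Gupta et al. (2010) and Ghazi et al. (2024) avoid composition in private set cover and submodular maximization, for objectives that are sums over individuals. Leverage scores do not have that form.

We make the following contributions.

- Leverage weighted sampling, mixed with the spectral measure, is already approximately private. Its privacy loss is $\tilde O(1/(n\lambda))$, a factor of about $\sqrt d$ below what composition gives (Theorem 1).
- We determine the optimal number of privately selected features up to logarithms, over the whole range between leverage weighted and plain RFF. The worst case is the same for pure and approximate privacy (Theorem 2).
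- Under pure privacy, the bound remains optimal for finite rank, exponentially decaying and polynomially decaying spectra (Theorem 3).
- We give an efficient algorithm attaining the bound (Theorem 4), and risk bounds for the resulting private predictors (Corollary 1).

## 2 Background

We write $C,c$ for positive absolute constants that may change between occurrences, and $\tilde O$ for bounds that omit logarithmic factors. The norm of $L_2(P)$ is $\|\cdot\|_P$.

### 2.1 Random Fourier Features

Let $p$ be a probability measure on a set $\mathcal V$, and let
$$k(x,y)=\int z_v(x)z_v(y)\,dp(v),\qquad |z_v(x)|\le1, \tag{1}$$
with reproducing kernel Hilbert space $\mathcal H$. For Fourier features, $v$ consists of a frequency $\omega$ and a uniform phase $\varphi$, and $z_v(x)=\cos(\langle\omega,x\rangle+\varphi)$.

For a distribution $P$ of instances, define on $L_2(P)$
$$\Sigma=\int z_v\otimes z_v\,dp(v),\qquad d_P^\lambda=\operatorname{Tr}\Sigma(\Sigma+\lambda I)^{-1}.$$
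Then $\operatorname{Tr}\Sigma\le1$, and each $f$ in the unit ball of $\mathcal H$ equals $\Sigma^{1/2}h$ for some $\|h\|_P\le1$.

For the empirical distribution $P_n$ of a sample $X=(x_1,\dots,x_n)$, the operator $\Sigma$ is the normalized Gram matrix $\mathbf K/n$, and we write $d_{\mathbf K}^\lambda$. If $\mathbf z_v$ is the vector of values of $z_v$ on the sample, the empirical ridge leverage score is
$$\ell_X(v)=\mathbf z_v^T(\mathbf K+n\lambda I)^{-1}\mathbf z_v,\qquad\text{so that}\qquad \int\ell_X\,dp=d_{\mathbf K}^\lambda .$$
We will use the ridge regression identity, valid in any Hilbert space:
$$\Big\langle f,\Big(\gamma I+\sum_ja_j\otimes a_j\Big)^{-1}f\Big\rangle=\min_\beta\Big\{\|\beta\|_2^2+\frac1\gamma\Big\|f-\sum_j\beta_ja_j\Big\|^2\Big\}. \tag{2}$$

### 2.2 Differential Privacy

A randomized rule $\mathcal M$ is *$(\varepsilon,\delta)$-private* if
$$\Pr(\mathcal M(X)\in E)\le e^\varepsilon\Pr(\mathcal M(X')\in E)+\delta$$
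for all events $E$ and all samples $X,X'$ differing in one entry. For $\delta=0$ we call it *$\varepsilon$-private* and speak of pure privacy. If the samples differ in $h$ entries, iteration gives (Dwork and Roth, 2014)
$$\Pr(\mathcal M(X)\in E)\le e^{h\varepsilon}\big(\Pr(\mathcal M(X')\in E)+h\delta\big). \tag{3}$$

**Definition 1.** A *selection rule* maps a sample to a random finite list of elements of $\mathcal V$. It *succeeds with $s$ features* on $X$ if, with probability at least $1/2$, the list has at most $s$ elements and every $f$ in the unit ball of $\mathcal H$ is within squared $L_2(P_n)$ distance $\lambda$ of their span.

## 3 Theoretical Analysis

We first examine the existing sampling scheme and then turn to arbitrary selection rules. Throughout we assume the following.

1. The kernel has the form (1).
2. We have $n\ge4$ and $\lambda,\varepsilon\in(0,1]$, and we put $L=\lceil\log(5n/\lambda)\rceil$.
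3. The kernel, these parameters and a number $d\ge1$ are public.

Accuracy will require that $d$ bounds the effective degrees of freedom. Privacy will hold for all samples.

### 3.1 Privacy of Leverage Weighted RFF

Li et al. (2021) allow sampling from any majorant of the leverage scores. Adding a constant to the scores is enough for approximate privacy.

**Theorem 1.** *Let $n\lambda\ge1$, and draw $s$ features independently with density proportional to $\ell_X+d$ with respect to $p$. For every $\delta\in(0,1)$, this rule is $(\varepsilon_0,\delta)$-private with*
$$\varepsilon_0=\frac{13\,s/d+2\log(1/\delta)}{n\lambda}.$$

Suppose that $d_{\mathbf K}^\lambda\le d$ and $n\lambda\le\|\mathbf K\|$. By Lemma 6 of Li et al. (2021), $s=O(d\log(nd))$ such features approximate the unit ball to in-sample squared error $2\lambda$ with probability $1-1/n$. The importance weights do not affect the span and need not be released. For this $s$, the privacy loss is $O(\log(nd/\delta)/(n\lambda))$.

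By comparison, the proof shows that a single draw is $3/(n\lambda)$-private. Composing this bound over the draws would require $n\lambda\varepsilon\gtrsim\sqrt d$ for approximate privacy and $n\lambda\varepsilon\gtrsim d$ for pure privacy.

### 3.2 The Number of Private Features

Theorem 1 leaves open both pure privacy and the range $n\lambda\varepsilon<1$. That range matters for Lipschitz losses, where $\lambda$ is taken to be $1/n$ or smaller.

#### 3.2.1 Worst Case Analysis

Define
$$s^\star(d)=\min\Big\{d+\frac d{n\lambda\varepsilon},\ \frac1\lambda\Big\}.$$

**Theorem 2.** *Let $\lambda\le1/8$ and $3\le d\le\min\{n,1/\lambda\}$.*

*(i) For every kernel, some $\varepsilon$-private rule succeeds with $CL^5s^\star(d)$ features on all samples with $d_{\mathbf K}^\lambda\le d$.*

*(ii) There is a shift-invariant kernel for which any $(\varepsilon,\varepsilon/1000)$-private rule that succeeds with $s$ Fourier features on all these samples has $s\ge c\,s^\star(d)/\log(2/\lambda)$.*

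Up to logarithms, there are three regimes. For $n\varepsilon\ge1/\lambda$, the full benefit of leverage weighting is retained. For $d\le n\varepsilon\le1/\lambda$, the saving over plain RFF is a factor $n\varepsilon/d$. For $n\varepsilon\le d$, no private rule improves on plain RFF in the worst case. Table 1 gives the counts for values of $\lambda$ used by Li et al. (2021).

| Setting | $\lambda$ | Weighted RFF | Optimal private rule | Plain RFF |
|---|---|---|---|---|
| squared error, worst case | $n^{-1/2}$ | $d$ | $d+d/(\varepsilon\sqrt n)$ | $\sqrt n$ |
| Lipschitz, worst case | $n^{-1}$ | $d$ | $d/\varepsilon$ | $n$ |
| Lipschitz, fast rates | $n^{-2}$ | $d$ | $nd/\varepsilon$ | $n^2$ |

*Table 1: The number of features for accuracy $\lambda$, up to logarithms, when $d\le\min\{n\varepsilon,1/\lambda\}$.*

#### 3.2.2 Refined Analysis

One might hope that a fast decay of the spectrum lowers the price. Under pure privacy it does so only through $d$.

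**Theorem 3.** *Let $r\le\min\{n/2,1/(8\lambda)\}$ be a power of two. There are a shift-invariant kernel and a family of samples with the following properties. For each sample, $\mathbf K/n$ has $r$ eigenvalues in $[2\lambda,4\lambda]$ and at most two other nonzero eigenvalues. Any $\varepsilon$-private rule that succeeds with $s$ Fourier features on the whole family has $s\ge c\,s^\star(r)$.*

Consider the problems whose eigenvalues, after the two leading ones, are bounded by a nonincreasing sequence $a_1,a_2,\dots$. This class contains the family of Theorem 3 whenever $a_r\ge4\lambda$. For small $\lambda$, the largest such $r$ is of order $\log(1/\lambda)$ under exponential decay, and of order $\lambda^{-1/\kappa}$ when $a_i=i^{-\kappa}$ with $\kappa>1$. For a finite sequence it is the length of the sequence. In each case this is the order of the effective degrees of freedom. Hence Theorem 2(i) is optimal up to logarithms within each of these classes.

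## 4 A Private Approximation of Leverage Weighted RFF

Like the algorithm of Li et al. (2021), ours starts from a pool of $\tilde O(1/\lambda)$ plain features. It keeps a fraction $\eta$ of the pool without looking at the data. It uses the data only to add $\tilde O(d)$ features that are poorly explained by those added before them.

For sufficiently large absolute constants $C_1$ and then $C_2$, put
$$N=\Big\lceil\frac{2100L}\lambda\Big\rceil,\quad m=\lceil C_1Ld\rceil,\quad \nu=\frac{n\varepsilon}3,\quad \eta=\min\Big\{1,\ \lambda d+\frac{C_2L^4d}{\nu}\Big\},\quad\gamma=\nu\eta .$$
With $\theta=\log_2N$, define the acceptance probability
$$\psi(g)=\min\{1,\ \eta g/8,\ \eta(g/8)^\theta\}.$$

**Algorithm 1: Private Leverage Weighted RFF**

1. Draw $v_1,\dots,v_N$ independently from $p$.
2. Form $Y$ by retaining each observation independently with probability $\varepsilon/3$. Let $\mathbf z_t$ be the vector of values of $z_{v_t}$ on $Y$. Set $S=\emptyset$.
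3. For $t=1,\dots,N$, as long as $|S|<m$, add $t$ to $S$ with probability $\psi(g_t)$, where
$$g_t=1+\mathbf z_t^T\Big(\gamma I+\sum_{j\in S}\mathbf z_j\mathbf z_j^T\Big)^{-1}\mathbf z_t .$$
4. Form $T$ by retaining each index in $\{1,\dots,N\}$ independently with probability $\eta$.
5. Return the features $v_t$ with $t\in S\cup T$.

Each score is a ridge regression on at most $m$ features and costs $O(|Y|m+m^2)$ operations. If $\eta=1$, step 3 can be skipped. Otherwise the expected total cost is $\tilde O(n\varepsilon d/\lambda)$, counting a feature evaluation as one operation.

**Theorem 4.** *Algorithm 1 is $\varepsilon$-private. Let $P$ be either the empirical distribution of a fixed sample or a distribution from which the sample is drawn independently, and suppose that $d_P^\lambda\le d$. Then, with probability at least $1-1/n$, the number $s$ of returned features satisfies*
$$s\le \frac{CL\eta}\lambda\le CL\min\Big\{d+\frac{L^4d}{n\lambda\varepsilon},\ \frac1\lambda\Big\},$$
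*and*
$$\sup_{\|f\|_{\mathcal H}\le1}\ \min_\beta\Big\{\Big\|f-\sum_{t\in S\cup T}\beta_tz_{v_t}\Big\|_P^2+\eta\|\beta\|_2^2\Big\}\le\lambda. \tag{4}$$

No importance weights are needed, and the coefficients in (4) satisfy $s\|\beta\|_2^2\le CL$. The features use no labels, so one private selection serves every loss and every target. In the next statement, $f_{\mathcal H}$ minimizes the risk over $\mathcal H$. As in Li et al. (2021), we assume that it exists and lies in the unit ball.

**Corollary 1.** *Given $2n$ independent examples whose instance distribution satisfies $d_P^\lambda\le d$, run Algorithm 1 on the first $n$. Coefficients can be fitted on the other $n$ so that the whole predictor is $\varepsilon$-private. Conditionally on any outcome of the first stage in the event of Theorem 4, its expected excess risk over $f_{\mathcal H}$ is at most*

- *$2\lambda+CL^2s/(n\varepsilon)$ for the squared error loss with $|y|\le1$;*
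- *$\sqrt\lambda+CL\big(n^{-1/2}+s/(n\varepsilon)\big)$ for a convex $1$-Lipschitz loss.*

Suppose that the eigenvalues of $\Sigma$ are $O(i^{-\kappa})$ with $\kappa>1$, and that $n\varepsilon\ge1$. For the squared error loss we obtain the rate $\tilde O((n\varepsilon)^{-\kappa/(\kappa+1)})$ with $\tilde O((n\varepsilon)^{1/(\kappa+1)})$ features. For Lipschitz losses and $\kappa\ge2$ we obtain $\tilde O((n\varepsilon)^{-1/2})$ with $\tilde O((n\varepsilon)^{1/\kappa})$ features. With plain RFF, where $s\approx1/\lambda$, the same bounds give only $(n\varepsilon)^{-1/2}$ and $(n\varepsilon)^{-1/3}$, respectively.

## 5 Proofs

### 5.1 Proof of Theorem 1

In this proof $\gamma=n\lambda$. For any list $Y$ of instances, the kernel version of (2) gives
$$\ell_Y(v):=\mathbf z_v^T(\mathbf K_Y+\gamma I)^{-1}\mathbf z_v=\min_{f\in\mathcal H}\Big\{\|f\|_{\mathcal H}^2+\frac1\gamma\sum_{x\in Y}(z_v(x)-f(x))^2\Big\}.$$
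Let $\Delta$ be the change in this function when a point $x$ is added. Reusing the old minimizer, for which $|f(x)|\le\|f\|_{\mathcal H}\le\ell_Y^{1/2}$, we get
$$0\le\Delta\le2(1+\ell_Y)/\gamma .$$
Let $k_x=k(x,\cdot)$ and $A=\sum_{y\in Y}k_y\otimes k_y$. Since $\int\ell_Y\,dp=\operatorname{Tr}A(A+\gamma I)^{-1}$, the Sherman–Morrison formula gives
$$\int\Delta\,dp\le\gamma\|(A+\gamma I)^{-1}k_x\|_{\mathcal H}^2\le1/\gamma .$$

Apply these bounds to the common part of two neighbouring samples $X,X'$. For $w=\ell_X+d$ and $w'=\ell_{X'}+d$, they yield
$$|w-w'|\le\frac2\gamma\min\{w,w'\},\qquad\int|w-w'|\,dp\le\frac2\gamma .$$
Thus $\xi=\log(w/w')$ satisfies $|\xi|\le2/\gamma$ and, as $\gamma\ge1$, also $w|\xi|\le3|w-w'|$. For one feature drawn using $X$, it follows that $\mathbb E|\xi|\le6/(d\gamma)$. Since $e^u\le1+2|u|$ on $[-1,1]$, we have $\mathbb Ee^{\gamma\xi/2}\le e^{6/d}$. By Markov's inequality, with probability at least $1-\delta$,
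$$\sum_{i=1}^s\xi(v_i)\le\frac{12s/d+2\log(1/\delta)}\gamma .$$
The two normalizing constants are at least $d$ and differ by at most $1/\gamma$. They add at most $s/(d\gamma)$ to the log likelihood ratio. That ratio therefore exceeds $\varepsilon_0$ with probability at most $\delta$, which implies the claim. ∎

### 5.2 Proofs of Theorems 2 and 3

Theorem 2(i) follows from Theorem 4. The lower bounds are packing arguments in the manner of Hardt and Talwar (2010).

On $\mathbb R^D$, choose the frequency uniformly among the coordinate vectors $e_1,\dots,e_D$. Then
$$k(x,y)=\frac1{2D}\sum_{j=1}^D\cos\langle e_j,x-y\rangle .$$
A feature with frequency $e_j$ is a linear combination of $c_j(x)=\cos\langle e_j,x\rangle$ and $\sigma_j(x)=\sin\langle e_j,x\rangle$. Both $c_j/\sqrt{2D}$ and $\sigma_j/\sqrt{2D}$ lie in the unit ball.

**Proof of Theorem 3.** Put
$$h=2r\min\big\{\lceil\max\{1/\varepsilon,2n\lambda\}\rceil,\ \lfloor n/(2r)\rfloor\big\},\qquad D=\lfloor h/(4n\lambda)\rfloor .$$
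The assumptions on $r$ give $4rn\lambda\le h\le n$. Hence $D\ge r$ and $h/(2nD)\in[2\lambda,4\lambda]$.

For an $r$-element set $J\subseteq\{1,\dots,D\}$, index the columns of an $r\times r$ Hadamard matrix $H$ by $J$. The sample $X_J$ consists of $n-h$ copies of the origin and $h/(2r)$ copies of each of the points
$$\pm\frac\pi2\sum_{j\in J}H_{ij}e_j,\qquad i=1,\dots,r.$$
On this sample the cosines span at most two dimensions, and $\sigma_j=0$ for $j\notin J$. The functions $\sigma_j$ with $j\in J$ are orthogonal to each other and to the cosines, and have squared norm $h/n$. This proves the claim about the spectrum.

If a frequency $e_j$ with $j\in J$ is not selected, the target $\sigma_j/\sqrt{2D}$ has squared error at least $2\lambda$. Success therefore requires all frequencies in $J$. In particular $s\ge r$, even without privacy. This settles the case $1/\varepsilon\le2n\lambda$, in which $s^\star(r)\le3r$.

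Otherwise $\varepsilon h\le4r$. Let $E_J$ be the event that at most $s$ features are returned and that they include all frequencies in $J$. By (3), $E_J$ has probability at least $e^{-4r}/2$ when the input consists of $n$ copies of the origin. Any fixed output belongs to $E_J$ for at most a fraction $(s/D)^r$ of the sets $J$. Averaging over $J$ gives
$$s\ge\frac D{2e^4}\ge c\min\Big\{\frac r{n\lambda\varepsilon},\frac1\lambda\Big\}.$$
Together with $s\ge r$, this proves the theorem. ∎

**Proof of Theorem 2(ii).** Let $r$ be the largest power of two not exceeding $\min\{d-2,n/2,1/(8\lambda)\}$, so that $r\ge d/16$. Put
$$Q=\frac r{\lambda\max\{n\varepsilon,r\}},\qquad D=\Big\lfloor\frac Q{60\log(2/\lambda)}\Big\rfloor .$$
The preceding family has rank at most $d$ and forces $s\ge r$. As $s^\star(r)\le r+Q$, it suffices to assume $D\ge1$ and give a second family, of rank at most $d$, that forces $s\ge D/200$. We then use whichever family gives the larger bound.

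By Hoeffding's inequality and a union bound, there is $B\in\{\pm1\}^{r\times D}$ whose columns satisfy
$$|\langle b_j,b_l\rangle|\le\tau:=2\sqrt{r\log(2D)}\qquad(j\ne l).$$
Choose $x^{(i)}\in\{0,\pi\}^D$ with $c_j(x^{(i)})=B_{ij}$. Choose $y^{(j)}$ with $c_j(y^{(j)})=0$ and $c_l(y^{(j)})=\langle b_j,b_l\rangle/\tau$ for $l\ne j$.

Let $h=2\min\{\lceil1/\varepsilon\rceil,\lfloor n/4\rfloor\}$. The sample $X_0$ cycles through $x^{(1)},\dots,x^{(r)}$, so each occurs at least $n/(4r)$ times among its first $n-h$ entries. To form $X_j$, replace the last $h$ entries by $h/2$ copies each of $y^{(j)}$ and $-y^{(j)}$. The Gram matrices have rank at most $r+2\le d$.

Consider the functional
$$\Lambda_j(f)=\frac{f(y^{(j)})+f(-y^{(j)})}2-\frac1\tau\sum_{i=1}^rB_{ij}f(x^{(i)}).$$
It vanishes on every sine and on $c_l$ for $l\ne j$, while $\Lambda_j(c_j)=-r/\tau$. On the sample $X_j$, the Cauchy–Schwarz inequality gives
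$$\Lambda_j(f)^2\le\Big(\frac nh+\frac{4r^2}{\tau^2}\Big)\|f\|_{P_n}^2\le7\max\{n\varepsilon,r\}\,\|f\|_{P_n}^2 .$$
If $e_j$ is not selected, the target $c_j/\sqrt{2D}$ thus has squared error at least $\lambda Q/(56D\log(2D))$. This exceeds $\lambda$ by the choice of $D$, because $D\le1/\lambda$.

Hence on $X_j$, with probability at least $1/2$, the rule returns at most $s$ features and includes the frequency $e_j$. Since $h\le4/\varepsilon$, inequality (3) shows that this event has probability at least $1/(2e^4)-4/1000>1/200$ on $X_0$. Summing over $j$ gives $s\ge D/200$. ∎

### 5.3 Proof of Theorem 4

**Privacy.** We bound the effect of adding a point and then use subsampling to obtain a two-sided bound. This device is due to Ghazi et al. (2024), building on Gupta et al. (2010). It applies here because the accepted scores multiply to a determinant.

If $\eta=1$, the output is the whole pool and is independent of the data. Otherwise $\gamma\ge C_2L^4d\ge2\theta m$. Fix the pool and $T$, which are independent of the data. Let $Q_Y(S)$ be the probability that step 3 produces $S$. It is the product of $\psi(g_t)$ over accepted indices and $1-\psi(g_t)$ over examined but rejected indices.

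Fix $S$ and add a point $x$ to $Y$. By (2), each $g_t$ changes to some $g_t'\ge g_t$, so the rejection factors do not increase. Since $\psi(g)/g^\theta$ is nonincreasing, each acceptance factor grows by at most $(g_t'/g_t)^\theta$. Moreover, with $a_y=(z_{v_t}(y))_{t\in S}$,
$$\prod_{t\in S}g_t=\det\Big(I+\frac1\gamma\sum_{t\in S}\mathbf z_t\mathbf z_t^T\Big)=\det\Big(I+\frac1\gamma\sum_{y\in Y}a_ya_y^T\Big).$$
Adding $x$ is a rank-one update of the last matrix, with $\|a_x\|_2^2\le m$. Therefore
$$Q_{Y+x}(S)\le(1+m/\gamma)^\theta Q_Y(S)\le2Q_Y(S).$$

Now condition on the retained part $Y$ of the $n-1$ entries common to two neighbouring samples. Under either sample, the probability of $S$ lies between $(1-\varepsilon/3)Q_Y(S)$ and $(1+\varepsilon/3)Q_Y(S)$. As $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$, the algorithm is $\varepsilon$-private.

**Accuracy.** We need three lemmas, proved in Appendices A–C. They hold for both choices of $P$. Write $z_t=z_{v_t}$.

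**Lemma 1.** *With probability at least $1-2e^{-L}$, step 3 ends with $|S|<m$.*

**Lemma 2.** *With probability at least $1-e^{-L}$, every function $f=\sum_{t=1}^Nb_tz_t$ satisfies*
$$\nu\|f\|_P^2\le96\sum_{x\in Y}f(x)^2+CL^3\|b\|_1^2 .$$

**Lemma 3.** *On $L_2(P)$, let $B_0=\eta I$ and $B_t=B_{t-1}+\xi_t\,z_t\otimes z_t$, where $v_t\sim p$ is independent of the past and $\xi_t\in\{0,1\}$. Put $u_t=\langle z_t,B_{t-1}^{-1}z_t\rangle$. Suppose that, for some $\alpha>0$, the probability of $\xi_t=1$ given the past and $v_t$ is at least $\alpha(1+u_t)$. Then $G_t=\Sigma^{1/2}B_t^{-1}\Sigma^{1/2}$ satisfies*
$$\mathbb E\operatorname{Tr}G_N^{L+1}\le\frac1\eta\Big(\frac L{\alpha N}\Big)^L .$$

Reveal $Y$ first. At step $t$, reveal $v_t$ and then whether $t$ belongs to $S$ and to $T$. Let $\rho_t$ be the probability that $t\in S\cup T$, given the past and $v_t$. Put $\alpha=\eta/768$. For the analysis only, define $B_t$ by setting $\xi_t=1$ exactly when
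$$t\in S\cup T\qquad\text{or}\qquad\rho_t<\alpha(1+u_t).$$
Since $u_t\le1/\eta$, we have $\alpha(1+u_t)\le1$, so the hypothesis of Lemma 3 always holds. Also $\alpha N\ge e\eta L/\lambda$. Markov's inequality gives
$$\Pr(\|G_N\|>\lambda/\eta)\le e^{-L}/\lambda. \tag{5}$$

We claim that on the events of Lemmas 1 and 2 the second alternative never occurs. If $\eta=1$, this holds because $\rho_t=1$.

Otherwise, let $\beta$ be the minimizer in the representation (2) of $g_t-1$, and put $f=z_t-\sum_{j\in S,\,j<t}\beta_jz_j$. The coefficient vector of $f$ has squared $\ell_1$ norm at most $m(1+\|\beta\|_2^2)$. All features accepted before step $t$ appear in $B_{t-1}$. Hence (2), Lemma 2 and $\gamma=\nu\eta\ge C_2L^4d$ give
$$1+u_t\le1+\|\beta\|_2^2+\frac{\|f\|_P^2}\eta\le\Big(1+\frac{CL^3m}\gamma\Big)(1+\|\beta\|_2^2)+\frac{96}\gamma\sum_{x\in Y}f(x)^2\le96g_t .$$
The limit $m$ has not been reached, so
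$$\rho_t\ge\max\{\eta,\psi(g_t)\}\ge\min\{1,\eta g_t/8\}\ge\alpha(1+u_t),$$
as claimed.

Consequently $B_N=\eta I+\sum_{t\in S\cup T}z_t\otimes z_t$. Every $f$ in the unit ball of $\mathcal H$ satisfies $\langle f,B_N^{-1}f\rangle\le\|G_N\|$, so (4) follows from (2) and (5).

Finally, $\mathbb E2^{|T|}\le e^{\eta N}$, so $|T|\le(\eta N+L)/\log2$ with probability at least $1-e^{-L}$. If $\eta<1$, then $\eta\ge\lambda d$ and $s\le m+|T|\le CL\eta/\lambda$. If $\eta=1$, then $s=N$ obeys the same bound. The total failure probability is at most $5e^{-L}/\lambda\le1/n$. ∎

### 5.4 Proof of Corollary 1

Let $\mathcal B=\{\beta\in\mathbb R^s:\|\beta\|_2^2\le\lambda/\eta\}$ and $R=1+\sqrt{s\lambda/\eta}$. The corresponding predictors satisfy $|f_\beta|\le R-1$. On the event of Theorem 4, we have $R^2\le CL$, and some $\beta_0\in\mathcal B$ has $\|f_{\beta_0}-f_{\mathcal H}\|_P^2\le\lambda$.

Draw $\beta\in\mathcal B$ with density proportional to $e^{-F}$, where $F$ is $\varepsilon/(4R^2)$ times the total loss on the second half of the data. After subtracting terms independent of $\beta$, replacing an example changes this total by at most $2R^2$. The draw is therefore $\varepsilon$-private (McSherry and Talwar, 2007). Each example enters only one stage, so the whole procedure is $\varepsilon$-private.

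For a convex $F$ on a convex body in $\mathbb R^s$, such a draw satisfies $\mathbb EF\le\min F+s$ (de Klerk and Laurent, 2018). Its expected empirical risk thus exceeds that of $\beta_0$ by at most $4R^2s/(n\varepsilon)$.

For a Lipschitz loss, $\beta_0$ has excess risk at most $\sqrt\lambda$. Symmetrization and contraction bound the expected uniform deviation over $\mathcal B$ by $CR/\sqrt n$. This gives the second bound.

For the squared error loss, the residual $y-f_{\mathcal H}(x)$ is orthogonal to $\mathcal H$, and hence to $z_v$ for $p$-almost every $v$. The excess risk is therefore $\mathcal E(\beta)=\|f_\beta-f_{\mathcal H}\|_P^2$. The excess loss is bounded by $CR^2$ and has second moment at most $CR^2\mathcal E(\beta)$. Let $\mathcal E_n$ be its empirical mean. Bernstein's inequality on a net of $\mathcal B$ with relative mesh $1/n$ and at most $(3n)^s$ points gives
$$\mathbb E\sup_{\mathcal B}(\mathcal E-2\mathcal E_n)\le CR^2sL/n .$$
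Since $\mathbb E\,\mathcal E_n(\beta_0)\le\lambda$, the first bound follows. ∎

## 6 Discussion

We have determined how many Fourier features are needed when they must be selected privately. Compared with the counts of Avron et al. (2017) and Li et al. (2021), privacy costs a factor $1+1/(n\lambda\varepsilon)$, until the count reaches that of plain RFF. The factor does not grow with $d$ because one observation is a rank-one update, whatever the number of features. Taking $\mathcal V$ finite, the results also apply to private column subset selection for matrices with bounded entries.

Corollary 1 is not meant to improve the optimal rates that Lee et al. (2025) obtain under approximate privacy. It provides purely private predictors that are short trigonometric sums, and so are cheap to publish and evaluate.

We have not optimized the constants or logarithms, and we report no experiments. The lower bounds concern approximation of the unit ball by features from the support of $p$, rather than the risk of arbitrary private learners. Under approximate privacy, Theorem 2 settles the worst case for a given $d$, but the optimal count for a prescribed polynomial decay remains open.

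## Appendix A. Proof of Lemma 1

We count acceptances with a log-determinant, as in online row sampling (Cohen et al., 2016). Condition on $Y$, let $\mathbf K_Y$ be its Gram matrix, and evaluate $\mathbf z_v$ on $Y$. Put
$$M=\frac{\eta N}8,\qquad\Gamma=\log\det\Big(I+\frac M\gamma\mathbf K_Y\Big),\qquad h(v)=1+\mathbf z_v^T(\gamma I+M\mathbf K_Y)^{-1}\mathbf z_v .$$
With $A=\gamma I+\sum_{j\in S}\mathbf z_j\mathbf z_j^T$, consider the potential $\log\det(A+M\mathbf K_Y)-\log\det A$. It starts at $\Gamma$ and is nonnegative. Accepting $t$ changes it by
$$\log\big(1+\mathbf z_t^T(A+M\mathbf K_Y)^{-1}\mathbf z_t\big)-\log g_t\le\min\{0,\log(h(v_t)/g_t)\}.$$
So at most $\Gamma/\log2$ acceptances have $g_t\ge2h(v_t)$.

Let $Z$ count the other acceptances. Given the past, one occurs at step $t$ with probability at most $\int\psi(2h)\,dp$. Where $h\le2$, we have $\psi(2h)\le2^{-\theta}=1/N$. Elsewhere $\psi(2h)\le\eta(h-1)/2$. Moreover,
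$$\int(h-1)\,dp=\operatorname{Tr}\mathbf K_Y(\gamma I+M\mathbf K_Y)^{-1}\le\Gamma/M .$$
The probability is thus at most $(1+4\Gamma)/N$, and $\mathbb E[2^Z\mid Y]\le e^{1+4\Gamma}$. With probability at least $1-e^{-L}$, therefore,
$$|S|\log2\le5\Gamma+1+L.$$

It remains to bound $\Gamma$. Note that $M/\gamma=N/(8\nu)$. Expanding the determinant in principal minors and averaging over the subsample gives
$$\mathbb E[e^\Gamma\mid X]=\det\big(I+N\mathbf K/(8n)\big).$$
For an independent sample, the Cauchy–Binet formula shows that a principal minor of $\mathbf K$ of order $j$ has mean $j!$ times the $j$th elementary symmetric function of the eigenvalues of $\Sigma$. As $\binom nj j!\le n^j$, both choices of $P$ give $\mathbb Ee^\Gamma\le\det(I+N\Sigma/8)$.

For $0\le\mu\le1$ we have $\log(1+N\mu/8)\le CL\mu/(\mu+\lambda)$, as one sees by treating $\mu\le\lambda$ and $\mu>\lambda$ separately. Hence $\Gamma\le CLd+L$ with probability at least $1-e^{-L}$. A sufficiently large $C_1$ completes the proof. ∎

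## Appendix B. Proof of Lemma 2

The lemma is a one-sided restricted isometry estimate of a known type (Rudelson and Vershynin, 2008). We prove it by applying the sparsification argument of Schapire et al. (1998) at each dyadic level.

Fix the pool and assume $\|b\|_1=1$. Let $\tau$ range over $2^{-i}$ with $1\le i\le\lceil\log_2n\rceil$. Let $\mathcal F_\tau$ consist of the averages of $\lceil2L/\tau^2\rceil$ functions from $\{\pm z_t\}$, with repetitions allowed. Then $\log|\mathcal F_\tau|\le CL^2/\tau^2$.

For a fixed set $E$, the number $Z$ of entries of $Y$ in $E$ is a sum of independent Bernoulli variables with total mean $\nu P(E)$. Thus $\mathbb Ee^{-Z}\le e^{-\nu P(E)/2}$. By a union bound, with probability at least $1-e^{-L}$, all $\tau$ and $\phi\in\mathcal F_\tau$ satisfy
$$\nu P(|\phi|>2\tau)\le2\,\#\{x\in Y:|\phi(x)|>2\tau\}+CL^2/\tau^2 .$$

Form a random $\phi\in\mathcal F_\tau$ by drawing its terms independently, taking $\operatorname{sign}(b_t)z_t$ with probability $|b_t|$. For each $x$, Hoeffding's inequality gives $\Pr(|\phi(x)-f(x)|>\tau)\le2e^{-L}\le1/n$. Averaging the last display over $\phi$ and using $\nu,|Y|\le n$, we get
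$$\nu P(|f|>3\tau)\le2\,\#\{x\in Y:|f(x)|>\tau\}+CL^2/\tau^2 .$$
Multiply by $36\tau^2$ and sum over $\tau$. The lemma follows from the pointwise inequalities
$$f^2\le\frac9{n^2}+\sum_\tau36\tau^2\,\mathbf 1\{|f|>3\tau\},\qquad\sum_\tau\tau^2\,\mathbf 1\{|f|>\tau\}\le\frac43f^2,$$
the first of which uses $|f|\le1$. ∎

## Appendix C. Proof of Lemma 3

By the Sherman–Morrison formula,
$$G_{t-1}-G_t=\frac{\xi_t}{1+u_t}\,w_t\otimes w_t,\qquad w_t=\Sigma^{1/2}B_{t-1}^{-1}z_t .$$
Given the past, the mean of this difference is therefore at least $\alpha G_{t-1}^2$ in the semidefinite order. A similar drift appears in the analysis of randomly pivoted Cholesky by Chen et al. (2025).

The Araki–Lieb–Thirring inequality (Araki, 1990) states that $\operatorname{Tr}(V^{1/2}UV^{1/2})^L\le\operatorname{Tr}(V^{L/2}U^LV^{L/2})$ for positive operators $U,V$ and $L\ge1$. Take $U=G_{t-1}$ and $V=G_t^{1/L}$. Since $V^{1/2}UV^{1/2}\succeq G_t^{1+1/L}$, we obtain
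$$\operatorname{Tr}G_t^{L+1}\le\operatorname{Tr}(G_tG_{t-1}^L).$$
Hence $a_t=\mathbb E\operatorname{Tr}G_t^{L+1}$ satisfies
$$a_t\le a_{t-1}-\alpha\,\mathbb E\operatorname{Tr}G_{t-1}^{L+2}\le a_{t-1}\big(1-\alpha(\eta a_{t-1})^{1/L}\big).$$
The second step is Hölder's inequality together with $\operatorname{Tr}G_{t-1}\le1/\eta$.

For $y_t=(\eta a_t)^{1/L}$, it follows that
$$y_t\le y_{t-1}e^{-\alpha y_{t-1}/L}\le\frac{y_{t-1}}{1+\alpha y_{t-1}/L}.$$
Unless $y_t$ vanishes, $1/y_t$ thus increases by at least $\alpha/L$ at each step. So $y_N\le L/(\alpha N)$, which is the claim. ∎
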